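# Online Caching with Many Predictors: Efficient Ensembles and an Odd-Cycle Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache can follow many request predictors at once, yet existing no-regret caching policies compete with the best single predictor or the best static placement. We study a stronger benchmark, in which every cache of a bipartite network divides its space among predictors and static files in the best way in hindsight. Utility is the number of hits, and each predictor names one request per slot. Even for one cache, this benchmark is NP-hard to approximate beyond $1-1/e$. Nevertheless, for a cache of size $C$, $P$ predictors and $T$ requests, we give a polynomial-time policy that stores whole files and has regret $O(\sqrt{CT\log(2+P/C)})$ against it. This rate is optimal for large libraries and horizons, and it improves when some predictor is accurate.

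For a fixed network, the topology decides whether such a policy exists. If the network is *balanced*, meaning that it has no odd cycle of overlapping caches, the same rate is attainable. Capacities are then met in expectation and exceeded by fewer files than there are caches. On every other network, the planted clique conjecture implies that no polynomial-time whole-file policy guarantees regret $o(C\sqrt T)$, although $\tilde O(\sqrt{CT})$ is attainable with coded files or exponential time. Under a random SAT assumption, for every $a$ there is a fixed network on which polynomial-time whole-file policies still have linear regret at $T=C^a$.

## 1 Introduction

### 1.1 Motivation and Background

Online learning gives caching policies whose guarantees hold for arbitrary request sequences [3]–[6]. Mhaisen, Iosifidis and Leith [1] observed that a recommender system supplies such a policy with untrusted predictions. For coded bipartite networks, they bounded the regret against the best static placement by the square root of the prediction error. They also considered $P$ predictors, treated each as an expert, and obtained regret $O(\sqrt{PT})$ against the best one. They left uncoded (whole-file) caching as a direction for future work. Uncoded policies followed in [7], and the monograph [8] presents the multi-predictor problem with the best-expert benchmark.

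This benchmark ignores what distinguishes a cache from an ordinary forecaster: it has room for many opinions. Suppose that $C$ of the predictors are right on disjoint $1/C$ fractions of the requests, that the others are never right, and that no file is requested twice. The best predictor earns $T/C$ hits and the best static placement earns $C$. Giving one unit of space to each of the $C$ useful predictors earns all $T$.

We call an assignment of cache space to predictors and static files an *ensemble*, and ask: *on which networks can an efficient whole-file policy learn to perform as well as the best ensemble?*

Known tools do not settle this even for one cache. Exponential weights over all ensembles, as in online list classification [11], takes exponential time. Online submodular maximization [12] is efficient, but it guarantees only a $1-1/e$ fraction of the benchmark. That factor is optimal for the offline problem [13]. Work on paging with several predictors [9], [10] concerns eviction costs and different benchmarks.

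### 1.2 Methodology and Contributions

Our starting point is that the predictions arrive before the cache is filled. A policy can therefore learn a *fractional* ensemble, add up the shares of the predictors that name the same file, and round only afterwards. It never has to identify an ensemble, so the offline hardness does not apply. What remains is to round each file across overlapping caches, and this is lossless on balanced networks. On an odd cycle it is not, and we show that under the planted clique conjecture no other efficient method recovers the optimal regret.

The contributions are as follows. All of them concern hit utility and predictors that name one request per slot.

- We give a coded policy for every network. Its regret against the best ensemble is independent of the library size and scales with the square root of the best predictor's error (Theorem 1). It is optimal up to a factor that depends only on the network, provided the library and the error are not too small (Theorem 2).

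- We attain the same bound with whole files, in polynomial time, on every balanced network (Theorem 3). Capacities hold exactly on single caches and hierarchical networks. Otherwise they hold in expectation, with an overshoot smaller than the number of caches.

- Assuming the planted clique conjecture, we prove that regret $o(C\sqrt T)$ cannot be guaranteed by a polynomial-time whole-file policy on *any* unbalanced network (Theorem 4). Three pairwise overlapping caches already suffice. This yields a dichotomy for all fixed networks (Corollary 1).

- Assuming that random SAT is hard to refute, we show that linear regret can persist for any prescribed polynomial horizon on a network of constant size (Theorem 5).

Several ingredients come from earlier work. The learning step combines optimistic mirror descent [15], weighted majority [16] and a shifted entropy [17]. Turning a weighted vote of weak predictors into a short list is the idea behind list boosting [14]. The rounding uses the classical theory of balanced matrices [18], [19].

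The closest lower bound is that of Awasthi et al. [22], who derived regret bounds for online local learning from planted clique by using the learner's payoff as a test. We use that strategy, the refutation method of [23], and the Gaussianization and rotation of adjacency matrices from [24], [25]. What is new here is the ensemble guarantee and its link to network topology, including the reduction that works on every odd cycle.

**Paper Organization.** Sec. 2 defines the problem. Sec. 3 treats coded caching, Sec. 4 treats balanced networks, and Sec. 5 proves the computational lower bounds. Sec. 6 lists what remains open.

## 2 System Model and Problem Statement

### 2.1 Model Preliminaries

**Network.** We use the bipartite model of [1], [2], with $J$ caches, $I$ user locations and a library $\mathcal N$ of $N$ unit-size files. Location $i$ reaches the set $S_i$ of caches, and $d=\max_i|S_i|\ge1$. Cache $j$ has integer capacity $0\le C_j\le N$. We write $C=\max_jC_j\ge 1$ and $K=\sum_jC_j$, and $C_{\min}$ is the smallest positive capacity.

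The word *network* refers to the sets $S_i$. The capacities are part of the input.

**Requests and Predictions.** In slot $t$, each predictor in a set $\mathcal P$ of size $P\ge1$ names a file and a location. The policy then fills the caches, and the request $q_t=(n_t,i_t)$ is revealed. The sequence of predictions and requests is arbitrary but fixed in advance.

Let $H$ be the smallest number of slots in which a predictor differs from $q_t$, the minimum being over $\mathcal P$. A recommender that outputs a ranked list can be represented by one predictor per position.

**Caching.** A configuration is a matrix $y\in[0,1]^{N\times J}$, and the load of cache $j$ is $\sum_ny_{nj}$. Requests are routed after they arrive, so the utility is

$$f_t(y)=\min\Big\{1,\sum_{j\in S_{i_t}}y_{n_tj}\Big\}.$$

We distinguish three kinds of policies.

- A *coded* policy may use any $y$ whose loads are at most $C_j$.
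- An *uncoded* policy draws a random 0/1 matrix whose expected loads are at most $C_j$ in every slot.
- A *strict* policy is an uncoded policy whose loads never exceed $C_j$.

Our lower bounds apply to all uncoded policies, and hence to strict ones. Polynomial time means polynomial in $I,J,N,P,T$. We treat real arithmetic as exact, since polynomially many bits of precision change the regret by $O(1)$.

**Topology.** An *odd cycle* consists of $L$ caches and $L$ locations, for an odd $L\ge3$, with the following property. Both can be numbered modulo $L$ so that, among these caches, location $l$ reaches exactly $l$ and $l+1$. A network without an odd cycle is *balanced*. This says that its incidence matrix is balanced in the sense of Berge [18]. A network is *hierarchical* if any two sets $S_i$ are nested or disjoint.

Hierarchical networks are balanced. So are caches along a road, where each $S_i$ is an interval, and square grids in which a location reaches one cell or two side-adjacent cells. Three cells with a separate overlap region for each pair, as in a hexagonal layout, form an odd cycle.

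### 2.2 Problem Statement

**Benchmark.** A *source* is an element of $\mathcal S=\mathcal P\cup\mathcal N$. In slot $t$, source $s$ suggests a file $\nu_t(s)$. A predictor suggests the file it names, and a file suggests itself.

An *ensemble* gives each cache $j$ a fixed set of at most $C_j$ sources, whose suggestions the cache stores in every slot. Let $\mathrm{OPT}$ be the largest number of hits earned by an ensemble. The regret of a policy is

$$R_T=\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf_t(y_t).$$

Static placements and single predictors are special ensembles.

There are at most $(N+P+1)^K$ ensembles. On every network, exponential weights [27] therefore gives a strict policy with

$$R_T=O\big(\sqrt{KT\log(N+P)}\big), \tag{1}$$

but it takes exponential time.

Computing $\mathrm{OPT}$ is hard even for one cache. Given sets $A_1,\dots,A_P$ covering $\{1,\dots,T\}$, request a new file in each slot. Let predictor $p$ name that file if $t\in A_p$, and a never-requested file otherwise. Then $\mathrm{OPT}$ is the maximum coverage by $C$ sets, which is NP-hard to approximate within $1-1/e+\varepsilon$ [13].

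## 3 Optimistic Ensemble Caching

In this section we discard caches of zero capacity. Let $x_{sj}$ be the share of cache $j$ given to source $s$, and let

$$\mathcal X=\Big\{x\ge0:\ \sum_sx_{sj}\le C_j\ \text{ for all } j\Big\}.$$

The ensembles are the 0/1 points of $\mathcal X$. Once the predictions are known, $x$ induces the coded configuration

$$y_t(x)_{nj}=\min\Big\{1,\sum_{s:\,\nu_t(s)=n}x_{sj}\Big\}. \tag{2}$$

Let $a_t$ be the indicator vector of the pairs $(s,j)$ with $\nu_t(s)=n_t$ and $j\in S_{i_t}$. The utility of (2) is the concave function

$$g_t(x)=f_t(y_t(x))=\min\{1,a_t^\top x\}.$$

Set $\delta_s=0$ for predictors and $\delta_s=1/d$ for files. We use the Bregman divergence of the shifted entropy and its proximal step:

$$\mathcal B(x,z)=\sum_{s,j}\Big[(x_{sj}+\delta_s)\ln\frac{x_{sj}+\delta_s}{z_{sj}+\delta_s}-x_{sj}+z_{sj}\Big],$$

$$\Pi(z,a)=\arg\max_{x\in\mathcal X}\big\{\eta\min\{1,a^\top x\}-\mathcal B(x,z)\big\}. \tag{3}$$

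The starting point $z^\circ$ equals $\min\{1,C_j/P\}$ on predictor coordinates and $0$ on file coordinates. Finally, let

$$D=\sum_jC_j\big(1+\ln\max\{1+d,\ P/C_j\}\big).$$

> **Algorithm 1: Optimistic Ensemble Caching**
>
> Give every predictor weight 1 and set the epoch $\tau=0$. For $t=1,2,\dots$:
>
> 1. Let the *consensus* $\tilde q_t$ be the prediction with the largest total weight. Define $\tilde a_t$ like $a_t$, with $\tilde q_t$ in place of $q_t$.
> 2. If $\tau=0$, store the file of $\tilde q_t$ in every cache. Otherwise set $x_t=\Pi(z_t,\tilde a_t)$ and store $y_t(x_t)$.
> 3. Observe $q_t$ and halve the weight of every predictor that was wrong.
> 4. If $\tau\ge1$, set $z_{t+1}=\Pi(z_t,a_t)$.
> 5. If the consensus has just made its $2^\tau$-th mistake, increase $\tau$ by one, then set $z_{t+1}=z^\circ$ and $\eta=\sqrt{D/2^{\tau+1}}$.

**Theorem 1.** *On every network, Algorithm 1 is a deterministic polynomial-time coded policy with*

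$$R_T\le24\sqrt{D\,\min\{T,\ H+\log_2P\}}. \tag{4}$$

The proof rests on the multiplicative stability of step (3).

**Lemma 1.** *Let $z\in\mathcal X$ have positive predictor coordinates, let $a$ be a 0/1 vector, and let $x=\Pi(z,a)$. Then for all $s,j$,*

$$e^{-\eta}\le\frac{x_{sj}+\delta_s}{z_{sj}+\delta_s}\le e^{\eta}.$$

*Proof.* The optimality conditions of (3) give $\theta\in[0,\eta]$ and multipliers $\mu_j\ge0$ with

$$x_{sj}+\delta_s=\max\big\{\delta_s,\ (z_{sj}+\delta_s)e^{\theta a_{sj}-\mu_j}\big\},$$

where $\mu_j>0$ only if $\sum_sx_{sj}=C_j$. The upper bound follows at once.

If $\mu_j>\eta$, then $x_{sj}\le z_{sj}$ for every $s$, strictly whenever $x_{sj}>0$. This would give $C_j=\sum_sx_{sj}<\sum_sz_{sj}\le C_j$. Hence $\mu_j\le\eta$, which proves the lower bound. ∎

*Proof of Theorem 1.* Fix an ensemble $x^\star$. We first show that $\mathcal B(x^\star,z^\circ)\le D$.

- A chosen file contributes $(1+1/d)\ln(1+d)-1\le\ln(1+d)$, and an unchosen file contributes $0$.
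- A chosen predictor contributes at most $\ln\max\{1,P/C_j\}+z^\circ_{sj}$, and an unchosen predictor contributes $z^\circ_{sj}$.

Cache $j$ has at most $C_j$ chosen sources and $\sum_sz^\circ_{sj}\le C_j$, so the claim follows.

Consider an epoch $\tau\ge1$, and let $z_{t+1}$ denote the point computed in step 4. The three-point inequality for proximal steps gives

$$\eta\big(g_t(x^\star)-g_t(z_{t+1})\big)\le\mathcal B(x^\star,z_t)-\mathcal B(x^\star,z_{t+1}). \tag{5}$$

If the consensus is right, then $x_t=z_{t+1}$. If it is wrong, two applications of Lemma 1 give $x_t+\delta\ge e^{-2\eta}(z_{t+1}+\delta)$ in every coordinate. The shifts on the support of $a_t$ sum to some $\Delta\le|S_{i_t}|/d\le1$. Writing $g=g_t(z_{t+1})\le1$, we get

$$a_t^\top x_t\ge e^{-2\eta}(g+\Delta)-\Delta\ge g-2\eta(g+\Delta)\ge g-4\eta.$$

Thus $g_t(x_t)\ge g_t(z_{t+1})-4\eta$.

The epoch contains at most $2^{\tau-1}$ consensus mistakes. Summing (5), its regret is at most

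$$D/\eta+4\eta\,2^{\tau-1}=4\sqrt{D\,2^{\tau-1}}.$$

Let $\hat H\le T$ be the total number of consensus mistakes. Epoch $\tau\ge1$ is reached only if $2^{\tau-1}\le\hat H$. In epoch 0, a correctly predicted request is a hit whenever any configuration could serve it, so that epoch costs at most $\min\{1,\hat H\}$. Altogether,

$$R_T\le\min\{1,\hat H\}+\frac{4\sqrt{D\hat H}}{1-2^{-1/2}}\le15\sqrt{D\hat H}.$$

When the consensus errs, at least half of the weight lies on wrong predictors, so the total weight shrinks by a factor of at most $3/4$. Hence $2^{-H}\le P(3/4)^{\hat H}$, that is, $\hat H\le2.41(H+\log_2P)$. This gives (4). Each slot requires two convex programs of polynomial size. ∎

For the matching lower bound, let $K'=\max_i\sum_{j\in S_i}C_j$ and $b=\max\{1,\lfloor\log_2(P/K')\rfloor\}$.

**Theorem 2.** *Suppose that $K'\ge1$, $N\ge2K'$ and $K'b\le H_0\le T$. For every coded or uncoded policy there is a sequence with $H\le H_0$ and $R_T\ge\frac16\sqrt{K'bH_0}$.*

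*Proof.* All requests come from a location attaining $K'$. Take $K'$ disjoint pairs of files, and run $b$ phases of $h=\lfloor H_0/b\rfloor$ slots each. The requests are independent and uniform on these $2K'$ files, so any policy has expected utility at most $1/2$ per slot.

For every pair and every string in $\{0,1\}^b$, provide a source that suggests, in each phase, the member of the pair selected by the corresponding bit. If $b=1$, static files do this. Otherwise $K'2^b\le P$ predictors suffice. Some ensemble then stores the more requested file of every pair in every phase.

For one pair and one phase, let $X$ be the difference of the two request counts, and let $\mu=h/K'\ge1$. Then $\mathbb EX^2=\mu$ and $\mathbb EX^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt\mu/2.$$

The ensemble's expected lead is therefore at least $K'b\sqrt\mu/4$. Since $h\ge H_0/(2b)$, this is at least $\frac16\sqrt{K'bH_0}$.

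In the remaining slots, let all predictors correctly announce a request that this ensemble serves. The lead does not shrink, and $H\le H_0$. ∎

**Discussion.** Fix a network in which every cache is reachable. Then $D=O(K'b)$ and $\log_2P\le2K'b$, so Theorems 1 and 2 agree up to a constant in the range of Theorem 2. For one cache, $D=\Theta(C\log(2+P/C))$.

With $P=1$, bound (4) is zero for perfect predictions and $O(\sqrt{KH\log(1+d)})$ in general. This is the optimistic rate of [1] up to the degree factor, now against a stronger benchmark. With many predictors, the same policy pays only logarithmically for their number.

## 4 Uncoded Caching in Balanced Networks

We now turn the configurations of Algorithm 1 into whole files without losing utility.

**Theorem 3.** *Let the network be balanced.*

*(a) A polynomial-time uncoded policy satisfies (4) and never stores more than $C_j+J-1$ files in cache $j$.*

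*(b) If the network is hierarchical, in particular if $J=1$, a polynomial-time strict policy satisfies (4).*

*(c) A polynomial-time strict policy satisfies (4) with an additional term $(J-1)T/C_{\min}$.*

We use three classical facts.

- **F1** [18], [19]. If a 0/1 matrix $A$ is balanced, the polytope $\{x:0\le x\le\mathbf 1,\ Ax\ge\mathbf 1\}$ has integral vertices.
- **F2** [20]. The incidence matrix of the union of two laminar families is totally unimodular. Its use for random rounding follows [21].
- **F3** (constructive Carathéodory theorem [20]). A point of an explicitly described polytope can be written in polynomial time as a convex combination of polynomially many vertices.

**Lemma 2.** *Let $y$ be a coded configuration on a balanced network. One can sample in polynomial time a 0/1 matrix $Y$ with $\mathbb EY=y$, with loads at most $C_j+J-1$, and with*

$$\Pr\Big[\sum_{j\in S_i}Y_{nj}\ge1\Big]\ge\min\Big\{1,\sum_{j\in S_i}y_{nj}\Big\}\quad\text{for all }n,i. \tag{6}$$

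*On a hierarchical network, the loads can be kept at most $C_j$.*

*Proof.* **Rounding one file.** Consider the polytope

$$\Big\{(u,\zeta)\in[0,1]^{J+I}:\ \sum_{j\in S_i}u_j+\zeta_i\ge1\ \text{ for all } i\Big\}.$$

Its matrix is the incidence matrix with unit columns appended. This matrix is still balanced, so the vertices are integral by F1.

For a file $n$, the polytope contains the point with $u_j=y_{nj}$ and $\zeta_i=(1-\sum_{j\in S_i}y_{nj})_+$. Decompose this point by F3. The $u$-parts of the vertices define a distribution $\lambda_n$ on sets $\sigma$ of caches, with marginals $y_{nj}$. A vertex that misses location $i$ has $\zeta_i=1$, so $\lambda_n$ satisfies (6).

**Coupling the files.** Consider all nonnegative vectors $\lambda'$, supported where $\lambda=(\lambda_n)_n$ is, such that

$$\sum_\sigma\lambda'_{n\sigma}=1\ \text{ for all }n,\qquad\sum_n\sum_{\sigma\ni j}\lambda'_{n\sigma}=\sum_ny_{nj}\ \text{ for all }j.$$

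They form a polytope containing $\lambda$. Use F3 to draw a vertex $\lambda'$ with mean $\lambda$, and then place each file $n$ according to $\lambda'_n$. Overall, file $n$ is placed according to $\lambda_n$. Hence (6) holds and $\mathbb EY=y$.

A vertex has at most $N+J$ nonzero coordinates, so at most $J$ files have a non-deterministic $\lambda'_n$. The other files give cache $j$ an integer load of at most $C_j$. If a non-deterministic file can be placed in $j$, that integer is smaller than $C_j$. The final load is therefore at most $C_j-1+J$.

**Hierarchical networks.** The sets $\{n\}\times S_i$ form a laminar family, and so do the sets $\mathcal N\times\{j\}$. For each such set $F$, require the sum of $Y\in[0,1]^{N\times J}$ over $F$ to lie between the floor and the ceiling of the corresponding sum $y(F)$. By F2 this polytope is integral. Draw a vertex with mean $y$.

The loads are at most $C_j$. For $F=\{n\}\times S_i$, the sum of $Y$ is at least 1 if $y(F)\ge1$. Otherwise it is a 0/1 variable with mean $y(F)$. This gives (6). ∎

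*Proof of Theorem 3.* The iterates of Algorithm 1 do not depend on how they are rounded. Applying Lemma 2 in each slot proves (a) and (b).

For (c), the claim is trivial unless $C_{\min}>J-1$. In that case, multiply each configuration by $1-(J-1)/C_{\min}$ before rounding. Every nonempty cache then has load at most $C_j-(J-1)$, so Lemma 2, applied with these reduced capacities, yields a strict policy. The scaling costs at most $(J-1)/C_{\min}$ per slot. ∎

**Discussion.** Part (b) attains the exact benchmark for a single cache, although approximating that benchmark beyond $1-1/e$ is NP-hard. There is no contradiction. The rounding depends on the current predictions, so the stored files need not be the suggestions of any fixed ensemble.

## 5 Caching on Odd Cycles

We use the following form of the standard assumption (see [22], [26]).

**Planted clique conjecture.** Let $\bar n\to\infty$ along any sequence, and let $\bar k\le\bar n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. No randomized polynomial-time test distinguishes $G(\bar n,1/2)$ from $G(\bar n,1/2)$ with a clique on $\bar k$ uniformly random vertices, with both error probabilities tending to zero.

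**Theorem 4.** *Assume the planted clique conjecture, and fix an unbalanced network. For any constants $a>0$ and $0<\varepsilon<1$, no polynomial-time uncoded policy satisfies either of the following bounds on all instances:*

$$\text{(a)}\quad R_T\le\frac{C\sqrt T}{200J}+(NP)^a,$$

$$\text{(b)}\quad R_T\le\frac{aT}{C_{\min}}+a\,C^{1-\varepsilon}\sqrt T\,\ln^a(2NPT).$$

In the next statement, $O$ hides constants that depend on the network. The notation $\tilde O$ also hides powers of $\log(2NPT)$.

**Corollary 1.** *Assume the planted clique conjecture. For a fixed network, the following are equivalent.*

1. *The network is balanced.*
2. *Some polynomial-time uncoded policy has regret $\tilde O(\sqrt{CT})$.*
3. *Some polynomial-time strict policy has regret $\tilde O(\sqrt{CT})+O(T/C_{\min})$.*

*Proof.* Theorem 3 shows that 1 implies 2 and 3. Theorem 4(b) with $\varepsilon=1/2$ gives the converses. ∎

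The idea behind Theorem 4 is that two files cannot alternate around an odd cycle. In the best alternation, one location sees the same file twice. We let an ensemble position this defect according to the parity of two hidden bits, and we make the requests avoid the defect slightly more often than chance. A policy that keeps up with the ensemble then detects the hidden bits.

For a given policy and sequence, let $\Phi$ be the expected number of hits over the policy's own randomness.

**Lemma 3.** *Consider a random sequence in which, given the past and the current predictions, each request is uniform on a set $\mathcal Q$ of file–location pairs. Suppose that in each slot the policy serves at most $\theta|\mathcal Q|$ of these pairs in expectation. Then*

$$\Pr[\Phi>\theta T+\lambda\sqrt T]\le e^{-\lambda^2/2}.$$

*Moreover, on any fixed sequence, the average number of hits in $T$ independent runs is within $\lambda\sqrt T$ of $\Phi$ with probability at least $1-\lambda^{-2}$.*

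*Proof.* $\Phi$ is the sum of the hit probabilities of the successive requests. Each lies in $[0,1]$ and has conditional mean at most $\theta$, so Azuma's inequality applies. The average of $T$ runs has variance at most $T$, so Chebyshev's inequality gives the second claim. ∎

*Proof of Theorem 4.* Fix an odd cycle of length $L\le J$, and number its caches and locations $1,\dots,L$. We use parameters

$$m=2^b\to\infty,\qquad M=m^22^{b'},\qquad k\to\infty,\qquad r\ge1,$$

all polynomial in $m$, with $k\le m^{1-\gamma}$ for a fixed $\gamma>0$. Their values are chosen in Step 5.

The input is a graph on $2km$ vertices, which is either $G(2km,1/2)$ or has a planted clique of size $2k$. This size is within the range of the conjecture.

**Step 1: From the graph to labels.** Split the vertices into groups $U_g$ and $V_h$, for $g,h\in\mathbb Z_k$, and identify each group with $\mathbb F_2^b$. Let $\Omega=\mathbb F_2^b\times\mathbb F_2^b\times\mathbb F_2^{b'}$, so that $|\Omega|=M$.

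For each *block* $(g,h)$, define an array $Z_{gh}$ on $\Omega$ using independent standard Gaussians $W$, one per entry. The entry $Z_{gh}(x,x',0)$ is $|W|$ if $x\in U_g$ and $x'\in V_h$ are adjacent, and $-|W|$ otherwise. Every other entry is $W$. Define the labels

$$\xi_{gh}(\omega)=\operatorname{sign}\sum_{z\in\Omega}(-1)^{\langle\omega,z\rangle}Z_{gh}(z),\qquad\omega\in\Omega.$$

Each block has a queue. It contains the $M$ items $(\omega,\xi_{gh}(\omega))$ in a fixed order, followed by as many items $(0,\xi)$ with fresh uniform signs $\xi$ as are needed.

Without a planted clique, all entries are independent standard Gaussians. The Walsh–Hadamard transform is orthogonal up to scaling, so all labels are then independent uniform signs. Sampling the Gaussians to polynomially many bits alters some label only with probability $o(1)$.

**Step 2: The caching instance.** Give the caches of the cycle capacity $C=kr$, and give all other caches capacity 0.

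A *lane* is a pair $(g,\rho)\in\mathbb Z_k\times\{1,\dots,r\}$. It contains two files $(g,\rho,\beta)$ with $\beta\in\mathbb F_2$, so $N=2C$. There are $P=4Cm$ predictors, denoted $\mathsf U(g,\rho,x,\beta)$ and $\mathsf V(h,\rho,x,\beta)$ with $x\in\mathbb F_2^b$. All of them name location 1.

Time consists of $k$ phases $\tau\in\mathbb Z_k$ of $kM$ slots each, so $T=k^2M$. In a slot of phase $\tau$, let $\omega=(\alpha,\alpha',\alpha'')$ be the index at the head of the queue of block $(g,g+\tau)$. For each $g$ and $\rho$:

- $\mathsf U(g,\rho,x,\beta)$ names the file $(g,\rho,\langle\alpha,x\rangle+\beta)$;
- $\mathsf V(g+\tau,\rho,x,\beta)$ names the file $(g,\rho,\langle\alpha',x\rangle+\beta)$.

The requested file $(g,\rho,\beta)$ is uniformly random. With probability $(L-2)/L$, its location is uniform in $\{1,\dots,L-2\}$. Otherwise its location is $L-1$ if the head label of block $(g,g+\tau)$ is $+1$, and $L$ if that label is $-1$. In either case, that head item is then removed.

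Put $T_0=(1-\frac1{2L})T$.

**Step 3: Without a clique, no policy does much better than $T_0$.** The head labels are fresh uniform signs. Each request is therefore conditionally uniform on the $2LC$ file–location pairs.

A file with $c$ copies is available at no more than

$$\min\{2c,L\}\le c+(L-1)/2$$

locations of the cycle. Here we use that $L$ is odd. The expected total number of copies is at most $LC$. Summing over the $2C$ files, the policy serves at most $(2L-1)C$ pairs in expectation. By Lemma 3, with probability $1-o(1)$,

$$\Phi\le T_0+\sqrt{kT}. \tag{7}$$

**Step 4: With a clique, some ensemble does better.** Choose a pair $(x_g,\beta_g)$ for each group $U_g$ and a pair $(x'_h,\beta'_h)$ for each group $V_h$. Consider the following ensemble, in which each cache of the cycle follows $C$ predictors.

- Cache $j\le L-1$ follows $\mathsf U(g,\rho,x_g,\beta_g+j-1)$ for all $g,\rho$.
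- Cache $L$ follows $\mathsf V(h,\rho,x'_h,\beta'_h)$ for all $h,\rho$.

Take a lane served by block $(g,h)$, whose head item is $(\omega,\xi)$. Set

$$u=\langle\alpha,x_g\rangle+\beta_g,\qquad v=\langle\alpha',x'_h\rangle+\beta'_h,\qquad\chi=(-1)^{u+v}.$$

In this lane, caches $1,\dots,L-1$ hold the files $u,u+1,\dots,u,u+1$, and cache $L$ holds $v$. Locations $1,\dots,L-2$ see both files. Location $L-1$ sees both exactly when $\chi=1$, and location $L$ sees both exactly when $\chi=-1$. Otherwise they see one file.

A request to this lane thus misses with probability $(1-\xi\chi)/(2L)$. Let $X_{gh}$ be the sum of $\xi\chi$ over the items removed from block $(g,h)$. Condition on all labels and on the values of $g$ in all requests. Then the ensemble's expected number of hits is

$$T_0+\frac1{2L}\sum_{g,h}X_{gh}. \tag{8}$$

Call a group *good* if it contains exactly one clique vertex. A given group is good with probability tending to $e^{-1}$, and two given groups are both good with probability tending to $e^{-2}$. By Chebyshev's inequality, each side has at least $k/3$ good groups with probability $1-o(1)$.

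The number $T_{gh}$ of items removed from a block is binomial with mean $M$, independently of the graph. All $T_{gh}$ are at least $M/2$, except with probability at most $4k^2/M=o(1)$. Condition on a clique and on values of $g$ for which both events hold.

For a good group, choose its clique vertex and the bit 0. Consider a block whose two groups are good, and let $z^\star=(x_g,x'_h,0)$. The law of $Z_{gh}$ is that of independent standard Gaussians conditioned on $Z_{gh}(z^\star)>0$. For each of the first $M$ items we have $\chi=(-1)^{\langle\omega,z^\star\rangle}$. Hence, with $W,W'$ independent standard Gaussians,

$$\mathbb E[\xi\chi]=\mathbb E\operatorname{sign}\big(|W|+\sqrt{M-1}\,W'\big)=\frac2\pi\arcsin\frac1{\sqrt M}\ge\frac2{\pi\sqrt M}.$$

Later items have mean zero, so $\mathbb EX_{gh}\ge\sqrt M/\pi$.

Without the conditioning on $Z_{gh}(z^\star)>0$, which is an event of probability $1/2$, $X_{gh}$ would be a sum of $T_{gh}$ independent signs. Therefore $\mathbb EX_{gh}^2\le2T_{gh}$.

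Different blocks are independent. The sum of $X_{gh}$ over the blocks with two good groups thus has variance at most $2T$, and mean at least

$$\frac{k^2\sqrt M}{9\pi}=\frac{k\sqrt T}{9\pi}.$$

It exceeds $k\sqrt T/30$ with probability $1-o(1)$.

For each remaining group, choose the vertex 0 and a uniformly random bit. Over these bits, the sum of all other $X_{gh}$ has mean zero, so some choice of bits makes it nonnegative. This choice depends only on the clique, the labels and the values of $g$. The remaining randomness of the requests is independent of it and independent across slots. By (8) and Hoeffding's inequality, with probability $1-o(1)$,

$$\mathrm{OPT}\ge T_0+\frac{k\sqrt T}{60L}-\sqrt{kT}. \tag{9}$$

**Step 5: The test.** Suppose that a polynomial-time uncoded policy has $R_T\le k\sqrt T/(100L)$ on these instances. By (9), the planted case has

$$\Phi\ge T_0+\frac{k\sqrt T}{150L}-\sqrt{kT}$$

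with probability $1-o(1)$. Estimate $\Phi$ within $\sqrt{kT}$ by Lemma 3, and compare the estimate with $T_0+k\sqrt T/(300L)$. Together with (7), this detects the clique in polynomial time with vanishing error, contradicting the conjecture.

It remains to choose parameters for which (a) or (b) implies the supposed bound for large $m$.

For (a), take $r=1$, $k=\lfloor\sqrt m\rfloor$ and $M=m^\kappa$, with an integer $\kappa>\max\{2,4a\}$. Then $C=k$ and $(NP)^a\le(8m^2)^a=o(k\sqrt T)$.

For (b), take $\gamma=\varepsilon/3$, $k=\lfloor m^{1-\gamma}\rfloor$, $r=\lceil m^{2\gamma}\rceil$ and $M=m^2$. Then $C_{\min}=C=\Theta(m^{1+\gamma})$, so

$$T/C=(m/C)\,k\sqrt T=o(k\sqrt T).$$

Since $(1+\gamma)(1-\varepsilon)<1-\gamma$, the second term of (b) is also $o(k\sqrt T)$. ∎

Theorem 4 separates $\sqrt{CT}$ from $C\sqrt T$. On other fixed networks the separation can be much larger. We use the assumption of Daniely and Shalev-Shwartz [23].

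**Random SAT assumption.** For every $a$ there is a clause width $w$ for which no randomized polynomial-time algorithm has both of the following properties on $w$-SAT formulas with $C$ variables and $C^a$ clauses.

- It accepts every satisfiable formula with probability at least $3/4$.
- It rejects a $1-o(1)$ fraction of uniformly random formulas with probability at least $3/4$.

Each clause is an ordered tuple of literals on distinct variables.

**Theorem 5.** *Under the random SAT assumption, for every integer $a\ge1$ there is a fixed network with the following property. No polynomial-time uncoded policy has $R_T\le T/(2I)$ on all sufficiently large instances with equal capacities $C$, $N=2C$, $P=JC$ and $T=C^a$. This holds even if the guarantee is required only when $\mathrm{OPT}=T$.*

*Proof.* Take $J=2w$ caches $(j,c)\in\{1,\dots,w\}\times\mathbb F_2$. Add one location for each set of $w$ caches, so $I=\binom{2w}w$. Call a location *transversal* if it contains exactly one cache for each $j$. Every other location contains both caches for some $j$.

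The files are the pairs $(\lambda,\beta)\in\mathbb Z_C\times\mathbb F_2$. The predictors are the triples $(j,v,\beta)$, where $v$ is a variable. They all name the same arbitrary location.

Slot $t$ uses the $t$-th clause, written as "$x_{v_j}=\sigma_j$ for some $j$". Draw $\lambda$ uniformly. Then draw a uniform bijection $\varphi$ from $\mathbb Z_C$ to the variables, subject to $\varphi(\lambda+j)=v_j$ for all $j$. Predictor $(j,v,\beta)$ names the file $(\varphi^{-1}(v)-j,\beta)$.

The request is for file $(\lambda,\beta)$ with a uniform $\beta$. Its location is drawn uniformly, and if it is transversal it is replaced by $\{(j,\sigma_j+\beta):1\le j\le w\}$.

Suppose that $x$ satisfies the formula. Let cache $(j,c)$ follow the predictors $(j,v,x_v+c)$ for all $v$, so that it holds the file $(\lambda,x_{v_j}+c)$. A non-transversal location sees both files $(\lambda,0)$ and $(\lambda,1)$. At the transversal location, any satisfied literal supplies the requested file. Thus $\mathrm{OPT}=T$, and the supposed guarantee gives $\Phi\ge(1-\frac1{2I})T$.

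Now suppose that the formula is random. Then $\lambda$, $\varphi$, $\beta$ and the location are independent and uniform. A file with $c$ copies is unavailable at $\binom{2w-c}{w}\ge w+1-c$ locations. In expectation, at least

$$2C(w+1)-2wC=2C$$

of the $2CI$ file–location pairs are unserved. Lemma 3 gives $\Phi\le(1-\frac1I)T+o(T)$ with probability $1-o(1)$.

Estimating $\Phi$ by Lemma 3 separates the two cases, which contradicts the assumption. ∎

**Discussion.** Table 1 collects the results. The obstacle in Theorem 4 needs three things together: whole files, an odd cycle and predictors. Coding removes it by Theorem 1, and balance removes it by Theorem 3.

Removing the predictors also removes it. On a fixed network a file has only $2^J$ placements, so one can run online gradient ascent on their probabilities, subject to the expected loads. This set has diameter at most $\sqrt{2K}$ in the coordinates of nonempty placements, and the gradients have norm at most $2^{J/2}$. The result is an efficient uncoded policy with regret $O(\sqrt{2^JKT})$ against static placements.

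**Table 1.** Regret against the best ensemble.

| Network | Policy | Time | Regret |
|---|---|---|---|
| Any | Coded | Polynomial | Bound (4) |
| Hierarchical | Strict | Polynomial | Bound (4) |
| Balanced | Uncoded, overshoot at most $J-1$ | Polynomial | Bound (4) |
| Any | Strict | Exponential | Bound (1) |
| Every fixed unbalanced network | Uncoded | Polynomial | No guarantee $o(C\sqrt T)$, assuming planted clique |
| Some fixed network, for each $a$ | Uncoded | Polynomial | Linear at $T=C^a$, assuming random SAT |

## 6 Conclusions

A cache can compete efficiently with the best way of sharing its space among many predictors, even though that sharing is NP-hard to find. For whole files and capacities met in expectation, this extends to every balanced network. Under the planted clique conjecture, it extends at the optimal rate to no other fixed network.

Three questions remain open. First, we do not know whether the rate $C\sqrt T$, or any bound polynomial in the instance size and sublinear in $T$, is efficiently attainable on three pairwise overlapping caches. Second, for strict policies on balanced networks that are not hierarchical, we have not removed the term $(J-1)T/C_{\min}$. Third, Theorem 4 gives zero capacity to caches outside the odd cycle, so the classification may differ if all capacities are required to be equal.
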